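# The Borel–Normal Mixture in Simultaneous Multiple Hypothesis Testing: Exact Conditions and a Sharp Rate

Claude

*Autonomous unpublished manuscript*

## Abstract

Yu and Zelterman (2018) proposed a mixture of a Borel and a normal distribution for the number of hypotheses rejected by the step-down rule with Benjamini–Hochberg critical values. We study this approximation for $n$ independent p-values with a common continuous, concave distribution function $\Psi$, where $\Psi(\alpha)$ is bounded away from one at the level $\alpha$. We prove a finite-sample bound in total variation. We also give necessary and sufficient conditions for the approximation when the normal component is weighted by the survival probability associated with the Borel law. One condition is an analogue of Kolmogorov's integral test. For the log-polynomial densities of Yu and Zelterman, with the degree $I\ge1$ and the level fixed, the mixture is valid uniformly over the whole parameter space. The worst-case error of the best Borel–normal mixture is asymptotic to
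$$2(1-\alpha)\left\lfloor \frac{(I+1)^2}{4}\right\rfloor\frac{\log\log n}{\log n},$$
and an explicit mixture attains this error.

**Keywords:** Borel distribution; false discovery rate; order statistics; step-down test; total variation

## 1 Introduction

A genomic study typically ends with thousands of p-values and a count of those declared significant. Planning such a study calls for the distribution of this count, which can have two well-separated modes.

Given ordered p-values $p_1\le\cdots\le p_n$, let BH be the largest $k\ge0$ for which
$$p_j\le j\alpha/n\quad\text{for all } j\le k. \tag{1}$$
This is the step-down rule with the critical values of Simes (1986) and Benjamini and Hochberg (1995). All of our results concern (1), and not the step-up rule with the same critical values.

Yu and Zelterman (2018) examined BH when the density of the p-values is a polynomial of degree $I$ in $\log p$. With coefficients shrinking like $(\log n)^{-I}$, they showed that $\Pr[\mathrm{BH}=k]$ is within $O(1/\log n)$ of a Borel probability for each fixed $k$. They argued heuristically that the remaining mass is approximately normal.

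Exact and limiting null distributions appear in Finner and Roters (2002), and exact formulas under alternatives in Roquain and Villers (2011). For the step-up rule and a fixed distribution of p-values, Chi (2007) found the transition between a bounded and a growing number of rejections, and Neuvial (2008) proved central limit theorems.

The closest mixture theorems come from epidemic theory. The count (1) includes the final size of a Reed–Frost epidemic as a special case. Von Bahr and Martin-Löf (1980) obtained its branching and normal limits, and Scalia-Tomba (1985) treated other chain-binomial models. The same variable occurs in threshold cascades, where Ishikawa and Fontanari (2026) studied a positive fraction of seeds and Fontanari (2026) studied large deviations and critical scaling with one seed. To our knowledge, this literature contains neither an error bound for general concave distributions nor a criterion for the mixture to hold.

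We supply both, for independent p-values satisfying assumption (2) below. The distribution may otherwise change freely with $n$, and its density may be unbounded. For the log-polynomial family, with fixed degree and level, we then find the exact worst-case error to first order.

Section 2 states the general results and Section 3 treats the log-polynomial family. Section 4 revisits two cancer studies and a latent variable model. The proofs are in Appendixes A, B and C.

## 2 The Number of Significant Hypotheses

Throughout, the unordered p-values are independent with distribution function $\Psi$, and $0<\alpha<1$. We assume
$$\Psi \text{ is continuous and concave on }[0,1],\qquad \Psi(0)=0,\qquad \Psi(\alpha)\le1-\tau \tag{2}$$
for a fixed $\tau>0$. If a fraction $\pi_0>0$ of the population is uniform, the last condition holds with $\tau=\pi_0(1-\alpha)$.

Put $T=\mathrm{BH}+1$. Taking $\Psi=1$ beyond 1, define
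$$\Lambda(x)=n\Psi(\alpha x/n),\qquad \lambda_x=\Lambda(x)/x,\qquad f(x)=\Lambda(x)-x .$$
Then $f$ is concave and $\lambda_x$ is nonincreasing. When $\lambda_1>1$, let $\mu$ be the unique positive root of $f$, and let $v=\mu(1-\mu/n)$. Assumption (2) gives $\mu\le(1-\tau)n$, so $\tau\mu\le v\le\mu$.

The Borel probabilities are
$$b_\lambda(k)=e^{-\lambda k}(\lambda k)^{k-1}/k!\,,\qquad k=1,2,\ldots$$
They sum to $1-\rho(\lambda)$, where $\rho(\lambda)$ is the largest root of $1-\rho=e^{-\lambda\rho}$. Thus $\rho(\lambda)>0$ exactly when $\lambda>1$. We set $b_\infty=0$ and $\rho(\infty)=1$.

Let $g_{a,s}$ be the mass function of a normal variable with mean $a$ and standard deviation $s$, rounded to the nearest integer. The mixture of interest is
$$M(\lambda,a,s)=b_\lambda+\rho(\lambda)\,g_{a,s}. \tag{3}$$
For $\lambda\le1$ this is just $b_\lambda$. The total variation distance from the law of $T$ to a mass function $q$ is
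$$d(T,q)=\sum_k\big(q(k)-\Pr[T=k]\big)_+ .$$

Three deterministic quantities govern the error:
$$A_m=\sum_{k\le m}\big(b_{\lambda_m}(k)-b_{\lambda_k}(k)\big)_++\sum_{k>m}b_{\lambda_m}(k),$$
$$R_m=\sum_{m<k\le\mu/2}\{1+f(k)\}\,b_{\lambda_k}(k),$$
$$\omega(\sigma)=\frac\sigma\mu+\sup_{|z|\le\mu/\sigma}e^{-|z|}\min\left\{1,\ \Big|z+\frac{f(\mu+\sigma z)}{\sqrt v}\Big|\right\}.$$
The first measures the curvature of $\Lambda$ near zero, together with a Borel tail. The second controls stopping between the two modes. The third measures the departure from linearity near $\mu$.

**Theorem 1.** *Assume (2). Let $1\le m\le n$ be an integer and put $\rho=\rho(\lambda_m)$. If $\lambda_m\le1$, then $d(T,b_{\lambda_m})\le A_m+Cn^{-1/2}$. If $\lambda_m>1$, then for every $\sigma>0$,*
$$d\big(T,M(\lambda_m,\mu,\sigma)\big)\le A_m+Cn^{-1/2}+C\min\big\{\rho,\ R_m+\rho\,\omega(\sigma)+\mu^{-1/2}\big\}.$$
*The constant $C$ depends only on $\tau$.*

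When $\Psi$ has derivative $\psi$ at $\alpha\mu/n$, the natural choice of $\sigma$ is
$$\sigma_*=\frac{\sqrt{\mu(1-\mu/n)}}{\delta},\qquad \delta=1-\alpha\psi(\alpha\mu/n). \tag{4}$$
This scale is familiar from the step-up rule with fixed $\Psi$ (Chi, 2007).

The next theorem shows that all three sources of error are real.

**Theorem 2.** *Let $\Psi$ and $\alpha$ depend on $n$ and satisfy (2) with $\tau$ fixed. Suppose $\lambda_1\to\lambda\in[0,\infty]$. The following are equivalent.*

1. *For some $a_n$ and some $s_n\to\infty$, the distribution functions of $T$ and $M(\lambda,a_n,s_n)$ differ by $o(1)$ uniformly.*
2. *For some $a_n$ and some $s_n\to\infty$, we have $d(T,M(\lambda,a_n,s_n))\to0$.*
3. *Condition (a) below holds and, if $\lambda>1$, so do (b) and (c):*
   - *(a) $\lambda_k\to\lambda$ for every fixed $k$;*
   - *(b) $\lim_{m\to\infty}\limsup_{n\to\infty}R_m=0$;*
   - *(c) $\omega(\sigma_n)\to0$ for some sequence $\sigma_n$.*

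*When these hold with $\lambda>1$, we may take $a_n=\mu$ and $s_n=\sigma_n$.*

The case $\lambda=\infty$ is a criterion for asymptotic normality. Condition (c) fails, for example, if $\Psi$ and $\alpha$ are fixed and $\Psi$ has a corner at $\alpha\mu/n$.

To interpret (b), put $y_k=f(k)/\sqrt k$. For $1\le y_k\le\log k$, the terms of $R_m$ have order $y_ke^{-y_k^2/2}/k$, as in Kolmogorov's integral test (Erdős, 1942).

Condition (b) does not follow from the other two. Take $\alpha=1/3$, $h=n^{1/4}$ and
$$\Lambda(x)=\min\{2x,\ h+(1+1/h)x,\ (n+x)/4\},\qquad 0\le x\le 3n.$$
Then (a) and (c) hold, but the terms of $R_m$ with $h^2\le k\le2h^2$ have a sum bounded away from zero.

## 3 Log-Polynomial Distributions for P-Values

The family of Yu and Zelterman (2018) has density and distribution function
$$\psi_I(p)=\sum_{i=0}^I\theta_i(-\log p)^i,\qquad \Psi_I(p)=p\sum_{i=0}^I\beta_i(-\log p)^i,$$
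with $\beta_0=1$. Let $\Theta$ be the set of all $\theta$ for which $\psi_I$ is a nonincreasing probability density. Let $\Theta_+$ be the subset on which every $\theta_i\ge0$.

Let $\Delta_n(\theta)$ be the infimum of $d(T,q)$ over all mixtures
$$q=w\,b_\nu+(1-w)\,g_{a,s},\qquad 0\le w\le1,\quad 0\le\nu\le1,\quad a\in\mathbb R,\quad s>0. \tag{5}$$
All four parameters are free. This class contains (3), because $b_\lambda=(1-\rho)\,b_{\lambda(1-\rho)}$ with $\rho=\rho(\lambda)$.

To specify one mixture, put
$$L=\log(n/\alpha),\quad \ell=\log L,\quad \eta=\min\{1,\max(|\lambda_1-1|,\ \ell^2/L)\},\quad m=\lceil\ell^{10}/\eta^2\rceil. \tag{6}$$

**Theorem 3.** *Fix $I\ge1$ and $0<\alpha<1$. As $n\to\infty$,*
$$\sup_{\theta\in\Theta}\Delta_n(\theta)\sim2(1-\alpha)\left\lfloor\frac{(I+1)^2}{4}\right\rfloor\frac{\log\log n}{\log n},$$
$$\sup_{\theta\in\Theta_+}\Delta_n(\theta)\sim2(1-\alpha)\,I\,\frac{\log\log n}{\log n}.$$
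*Both relations remain true when $\Delta_n(\theta)$ is replaced by $d(T,M(\lambda_m,\mu,\sigma_*))$, with $\sigma_*$ and $m$ given by (4) and (6).*

Along the parameter sequence used by Yu and Zelterman, their estimate for each fixed $k$ extends to the whole distribution, with exactly one exceptional value of the Borel parameter.

**Corollary.** *Fix $I\ge1$, $\alpha$, and a member of $\Theta$ with $\beta_I>0$. Replace $\beta_i$ by $\beta_i/(\log n)^I$ for $i\ge1$, and put $\lambda=\alpha(1+\beta_I)$.*

1. *If $\lambda<1$, then $d(T,b_\lambda)=O(1/\log n)$.*
2. *If $\lambda>1$, then $d(T,M(\lambda,\mu,\sigma_*))=O(1/\log n)$. With $t=\{(1-\alpha)/(\lambda-\alpha)\}^{1/I}$,*
$$\mu\asymp n^{1-t},\qquad \sigma_*\sim\frac{t\,\sqrt\mu\,\log n}{I(1-\alpha)}.$$
3. *If $\lambda=1$, then $\Delta_n\sim2(1-\alpha)I\log\log n/\log n$. In particular, no mixture (5) has error $O(1/\log n)$.*

## 4 Application

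Yu and Zelterman center the normal component of BH at $\mu-1$, which agrees with our results. Their standard deviation, $\{n/\psi_I(\alpha(\mu-1)/n)\}^{1/2}$, should be replaced by (4). In part 2 of the Corollary it is asymptotic to $\sqrt{\alpha n}$, which is too large by a factor of order $n^{t/2}/\log n$.

The table compares the two formulas, using their rounded parameter estimates and $\alpha=.05$.

| Study | $n$ | $\mu-1$ | Their SD | $\sigma_*$ |
|---|---|---|---|---|
| Breast cancer, $I=3$ | 3,226 | 26.1 | 14.9 | 18 |
| Lung cancer, $I=4$ | 20,068 | 178.8 | 39.1 | 39 |

The agreement in the second row is a numerical coincidence. In the first row $\sigma_*/\mu$ is about $2/3$, so the two components are poorly separated. We have not evaluated the constant in Theorem 1, and the table does not certify the accuracy of either fit.

The uniformity in Theorem 3 also allows some dependence. Suppose that, given a latent variable $Y$, the p-values are independent with common parameter $\theta(Y)\in\Theta$. Average the mixtures $M(\lambda_m,\mu,\sigma_*)$ over $Y$. By convexity of total variation, the first upper bound in Theorem 3 holds for this average, whatever the distribution of $Y$.

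## Appendix A: Proof of Theorem 1

The formula for $d(T,q)$ shows that lower bounds on $\Pr[T=k]$ are enough. In Appendixes A and B, the positive constants $c$ and $C$ depend only on $\tau$.

### A.1 Preliminary estimates

We use four standard facts.

- *Simes' identity* (Simes, 1986). The order statistics of $j$ independent uniform variables satisfy $\Pr[V_{(i)}>it\text{ for all }i\le j]=1-jt$ for $0\le t\le1/j$.
- *Harris' inequality* (see Esary, Proschan, and Walkup, 1967). Decreasing events in independent variables are nonnegatively correlated.
- *The DKW inequality* (Dvoretzky, Kiefer, and Wolfowitz, 1956). The counting function of $j$ independent, identically distributed points deviates somewhere from its mean by at least $y$ with probability at most $Ce^{-2y^2/j}$.
- *A maximal inequality.* Count such points starting from one end of an interval that has probability at most $1/2$ and expected count $h$. A deviation of at least $y$ within the interval has probability at most $Ch/y^2$. This is Doob's inequality for the centered count divided by the probability not yet covered.

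Let $\mathrm{Po}(x;j)=e^{-x}x^j/j!$, so that $\mathrm{Po}(ku;k-1)=k\,b_u(k)$. Stirling's formula and the identity $\log\{\mathrm{Po}(j;j)/\mathrm{Po}(x;j)\}=\int_j^x(1-j/t)\,dt$ give
$$\mathrm{Po}(x;j)\le\frac C{\sqrt{j+1}}\exp\Big\{-\frac{(x-j)^2}{2\max(x,j)}\Big\},\qquad b_u(k)\le\frac C{k^{3/2}}\exp\Big\{-\frac{k(u-1)^2}{4\max(u,1)}\Big\}. \tag{7}$$
Differentiation and (7) give, for all $u>0$,
$$-u\,\partial_ub_u(k)=\{1+k(u-1)\}\,b_u(k),\qquad \sum_kk(u-1)_+\,b_u(k)\le C. \tag{8}$$
In particular, $|\rho(u)-\rho(u')|\le C|\log(u/u')|$.

For $0\le j<n$ and $0<x<n$, we have
$$\exp\Big\{-\frac{(x-j)^2}{n-x}\Big\}\le\frac{\Pr[\mathrm{Bin}(n,x/n)=j]}{\mathrm{Po}(x;j)}\le\frac n{n-j}. \tag{9}$$
To see this, compare $\sum_{i<j}\log(1-i/n)$ with its integral. The logarithm of the ratio lies between $-B$ and $-B-\log(1-j/n)$, where
$$B=(n-j)\log\frac{n-j}{n-x}-(x-j).$$
The inequalities $1-1/y\le\log y\le y-1$ give $0\le B\le(x-j)^2/(n-x)$.

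### A.2 The Borel component

Multiply the p-values by $n/\alpha$, and let $N(x)$ count the resulting points in $[0,x]$. Its mean is $\Lambda(x)$. Call an integer $j\ge1$ a *failure* if $N(j)<j$. Then $T$ is the first failure, and $N(T)=T-1$. Hence
$$\Pr[T=k]=r_k\Pr[N(k)=k-1],$$
where $r_k$ is the probability that $k-1$ independent points with distribution function $\Lambda/\Lambda(k)$ on $[0,k]$ produce no failure before $k$.

**Lemma 1.** *For every $k\ge1$,*
$$\frac1k\le r_k\le1-(k-1)\frac{\Lambda(k)-\Lambda(k-1)}{\Lambda(k)}.$$

The lower bound is a comparison with a uniform sample, a device also used by Fontanari (2026). The upper bound is a form of the tangent approximation in boundary crossing (Lerche, 1986).

*Proof.* Put $H(i)=1-\Lambda(k-i)/\Lambda(k)$. There is a failure at $k-i$ exactly when at least $i$ of the points lie in $(k-i,k]$. Therefore
$$r_k=\Pr[V_{(i)}>H(i)\text{ for all }i\le k-1].$$
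Convexity gives $iH(1)\le H(i)\le i/k$. Apply Simes' identity to each bound. ∎

Lemma 1 and (9) show that, for $k\le n$,
$$b_{\lambda_k}(k)-\Pr[T=k]\le\frac{\{\Lambda(k)-k+1\}^2}{\tau nk}\,\mathrm{Po}(\Lambda(k);k-1)\le\frac C{n\sqrt k},$$
where the last step uses (7). Summing over $k\le m$ gives
$$\sum_k\big(b_{\lambda_m}(k)-\Pr[T=k]\big)_+\le A_m+Cn^{-1/2}. \tag{10}$$

For $k\le\mu/2$, concavity gives $f(k)-f(k-1)\ge-f(k)/(\mu-k)\ge-f(k)/k$. Lemma 1 then gives $r_k\le\{1+2f(k)\}/k$. By (9),
$$\Pr[m<T\le\mu/2]\le4R_m. \tag{11}$$

### A.3 The normal component

Suppose $\lambda_1>1$, and suppose $\omega=\omega(\sigma)$ is smaller than a sufficiently small constant $\omega_0(\tau)$. Put $Z=\frac18\log(1/\omega)$. The definition of $\omega$ gives
$$|z+f(\mu+\sigma z)/\sqrt v|\le\omega e^{|z|}\qquad\text{for }|z|\le3Z. \tag{12}$$
Since $\Lambda$ is nondecreasing, $f(\mu+\sigma)\ge-\sigma$. Thus $\sigma\ge\sqrt v/2$, and each of $1/\sigma$, $\mu^{-1/2}$ and $\sigma/v$ is at most $C\omega$.

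Let $W$ be the set of integers $k=\mu+\sigma z$ with $|z|\le Z$. It lies in $[3\mu/4,\,3\mu/2]$. Writing $g=g_{\mu,\sigma}$, we have
$$g(W^c)\le C\omega,\qquad \sum_{k\in W}g(k)e^{2|z|}\le C. \tag{13}$$
Let $E_k$ be the event that $N(k)=k-1$ and there is no failure in $(\mu/2,k)$. These events are disjoint for $k\in W$.

**Lemma 2.** *For $k=\mu+\sigma z\in W$, we have $\Pr[E_k]\ge g(k)(1-C\omega e^{2|z|})$.*

*Proof.* By (12), the variance of $N(k)$ is $v\{1+O(\omega(1+|z|))\}$, and the standardized value of $k-1$ is $z+O(\omega e^{|z|})$. Let $\phi$ be the standard normal density. Stirling's formula gives
$$\Pr[N(k)=k-1]=\frac{\phi(z)}{\sqrt v}\{1+O(\omega e^{2|z|})\}=\frac\sigma{\sqrt v}\,g(k)\{1+O(\omega e^{2|z|})\}. \tag{14}$$

Condition on $N(k)=k-1$, and put
$$\zeta=\frac{k-1}{\Lambda(k)}=1+O\Big(\frac{1+|z|}{\sqrt\mu}\Big).$$
A failure at $k-i$ means that the count in $(k-i,k]$ exceeds its mean by at least
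$$D(i)=i-(k-1)H(i)=(1-\zeta)i+\zeta\{f(k-i)-f(k)\}.$$
The function $D$ is concave, with $D(0)=0$ and $D(k)=1$. For $1\le t\le2Z$, relation (12) gives
$$D(t\sigma)=t\sqrt v\,\{1+O(\omega e^{|z|+t})\}\ge t\sqrt v/2.$$

We consider three ranges of $i$.

*The range $i\le l=\lceil\sigma\rceil$.* Here $H(i)\le iH(l)/l$. By Simes' identity, the probability of no failure is at least
$$D(l)/l\ge(\sqrt v/\sigma)(1-C\omega e^{|z|}).$$

*The range $\sigma\le i\le Z\sigma$.* Cover it by intervals $[t\sigma,2t\sigma]$ with $t=1,2,4,\ldots$ and $t\le Z$. The expected count up to $2t\sigma$ is at most $2t\sigma$. The maximal inequality bounds the probability of a failure by $\sum_tC\sigma/(tv)\le C\omega$.

*The range $Z\sigma\le i<k-\mu/2$.* Concavity gives $D(i)\ge D(Z\sigma)(k-i)/k\ge Z\sqrt v/6$. The DKW inequality bounds the probability of a failure by $Ce^{-cZ^2}\le C\omega$.

In each range, the absence of failures is a decreasing event in the $k-1$ points. By Harris' inequality, all three events occur with probability at least $(\sqrt v/\sigma)(1-C\omega e^{|z|})$. Multiply this by (14). ∎

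### A.4 Combining the components

Write $\lambda=\lambda_m$. By (10), the distance in Theorem 1 is at most $A_m+Cn^{-1/2}+\rho$. It remains to prove the second bound in the minimum, and we may assume $\lambda>1$ and $\omega<\omega_0$.

Put $m'=\min(m,\lfloor\mu/2\rfloor)$. Fix $k\in W$ and condition on $N(k)=k-1$. We have $\Lambda(j)\ge\lambda j$ for $j\le m'$. The probability of $T>m'$ is therefore at least its value for $k-1$ uniform points on $[0,\Lambda(k)/\lambda]$.

For those uniform points and $j\le m'$, the mean count at $j$ is $\zeta\lambda j$, and both bounds in Lemma 1 equal $1/j$. By (9), their first failure is at $j$ with probability at most $b_{\zeta\lambda}(j)(1+Cj/\mu)$. Summing, and using (7) and (8), gives
$$\Pr[T>m'\mid N(k)=k-1]\ge\rho(\zeta\lambda)-C\mu^{-1/2}\ge\rho-C(1+|z|)\mu^{-1/2}.$$
Harris' inequality under the same conditioning, followed by Lemma 2, gives
$$\Pr[E_k,\ T>m']\ge g(k)\{\rho-C(\rho\omega+\mu^{-1/2})e^{2|z|}\}.$$

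On the event on the left, either $T=k$ or $m<T\le\mu/2$. The $E_k$ are disjoint, so (11) and (13) yield
$$\sum_{k\in W}\big(\rho g(k)-\Pr[T=k]\big)_+\le4R_m+C(\rho\omega+\mu^{-1/2}).$$
Finally, $b_\lambda(W)\le C\mu^{-1/2}$ and $\rho g(W^c)\le C\rho\omega$. Adding these three bounds to (10) proves Theorem 1. ∎

## Appendix B: Proof of Theorem 2

We first show that early failures are nearly independent of later counts.

**Lemma 3.** *If $m\le x$ and the event $E$ is determined by $\{N(t):t\ge x\}$, then*
$$\big|\Pr[T>m,\ E]-\Pr[T>m]\Pr[E]\big|\le\Lambda(m)/\sqrt{\Lambda(x)}.$$

*Proof.* Given these counts, the points in $[0,x]$ are an independent sample of size $N(x)$ from $\Lambda/\Lambda(x)$. Adding one point can affect the event $T>m$ only if that point falls in $[0,m]$. The conditional probability of $T>m$ is thus a function of $N(x)$ with Lipschitz constant $\Lambda(m)/\Lambda(x)$. Its variance is at most $\Lambda(m)^2/\Lambda(x)$, and the Cauchy–Schwarz inequality completes the proof. ∎

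### B.1 Sufficiency

Assume statement 3 and fix $m$. By (a), $A_m\to\sum_{k>m}b_\lambda(k)$. Continuity of $\rho$ and Scheffé's lemma show that replacing $\lambda_m$ by $\lambda$ changes (3) by $o(1)$ in total variation.

If $\lambda\le1$, then $\rho(\lambda_m)\to0$. If $\lambda>1$, then (c) and Section A.3 give $\mu\to\infty$ and $\sigma_n\to\infty$. In either case, apply Theorem 1 and let first $n$ and then $m$ tend to infinity. This proves statement 2, which implies statement 1.

For the rest of this appendix, assume statement 1 and write $a=a_n$ and $s=s_n$.

### B.2 Necessity of (a)

For $\lambda=0$ or $\infty$, use $\lambda_1/k\le\lambda_k\le\lambda_1$. Otherwise let $k\ge2$, and suppose inductively that $\Lambda(j)\to j\lambda$ for $j<k$.

The event $T=k$ requires no failure before $k$, exactly $k-1$ points in $[0,k-1]$, and no point in $(k-1,k]$. The Poisson limit for the counts in the first $k$ cells gives
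$$\Pr[T=k]=b_\lambda(k)\,e^{k\lambda-\Lambda(k)}+o(1).$$
Since $s\to\infty$, statement 1 gives $\Pr[T=k]\to b_\lambda(k)$. Hence $\Lambda(k)\to k\lambda$.

### B.3 Necessity of (c)

Let $\lambda>1$, and let $\Phi$ be the standard normal distribution function. Positivity of $T$ forces $a/s\to\infty$.

Take integers $x_0\le x$ with $x_0\to\infty$, and let $E$ be the event of no failure in $[x_0,x]$. For fixed $m$,
$$\Pr[T>x]\le\Pr[T>m,\ E]\le\Pr[T>x]+\Pr[m<T<x_0].$$
The middle term is $\Pr[T>m]\Pr[E]+o(1)$. For finite $\lambda$ this follows from (a) and Lemma 3. For $\lambda=\infty$ it holds because $\Pr[T>m]\to1$. Apply statement 1, let $m\to\infty$, and divide by $\rho(\lambda)$. We obtain
$$\Phi\Big(\frac{a-x}s\Big)-o(1)\le\Pr[E]\le\Phi\Big(\frac{a-x}s\Big)+\Phi\Big(\frac{x_0-a}s\Big)+o(1). \tag{15}$$

Concavity gives $\Lambda(a+zs)\sim\Lambda(a)$ for fixed $z$, and $\Lambda(a)\to\infty$. Hence $N(a\pm s)/\Lambda(a)\to1$ in probability. The event $|T-a|\le s$ has probability bounded away from zero, and $N(T)=T-1$. It follows that $\Lambda(a)\sim a$ and $a\le(1+o(1))n$. By (2), the quantity $v_a=\Lambda(a)\{1-\Lambda(a)/n\}$ has order $a$.

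Now take $x_0=\lfloor a-Ks\rfloor$ and $x=\lfloor a+zs\rfloor$, with $K>|z|$ fixed. By the maximal inequality, $N-\Lambda$ oscillates by $o_P(\sqrt a)$ on $[x_0,x]$. The minimum of $f$ on this interval is at an endpoint. The central limit theorem for $N(x_0)$ therefore gives
$$\Pr[E]=\Phi\big(\min\{f(x_0),f(x)\}/\sqrt{v_a}\big)+o(1).$$

The same formula and (15), applied with $x=x_0$, show that $\liminf f(x_0)/\sqrt{v_a}\ge K$. For large $K$, the upper bound in (15) then forces the minimum to be $f(x)$ for all large $n$. Letting $K\to\infty$ gives
$$f(a+zs)/\sqrt{v_a}\to-z.$$
The rounding is harmless because the slopes of $f$ near $a$ are bounded.

By concavity, this convergence is locally uniform in $z$. Thus $\mu=a+o(s)$ and $v\sim v_a$, and consequently $\omega(s)\to0$.

### B.4 Necessity of (b)

It suffices to show that $R_m\to0$ for every sequence $m=m_n\to\infty$. We may assume that the range of summation is not empty. By (15), a failure in $(m,\mu/2]$ has probability $o(1)$.

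The same is true for a Poisson process $N^*$ with mean function $\Lambda$. Indeed, the two processes have the same law on $[0,\mu/2]$ given their counts at $\mu/2$. By (9) and Chebyshev's inequality, the Poisson probability is at most $K^{-2}+e^{K^2/\tau}o(1)$ for every fixed $K$.

In particular, $y_j=f(j)/\sqrt j\to\infty$ uniformly on $(m,\mu/2]$, by the central limit theorem. By (7), each term of $R_m$ with $y_j>\log j$ is $O(j^{-2})$, so these terms sum to $o(1)$. Let $J$ be the set of remaining indices, and put
$$S=\sum_{j\in J}\xi_j,\qquad \xi_j=\frac{f(j)}j\,\mathbf 1\{N^*(j)=j-1\}.$$
Stirling's formula gives
$$h_j:=\mathrm E\,\xi_j=f(j)\,b_{\lambda_j}(j)\asymp y_je^{-y_j^2/2}/j .$$
We know that $\Pr[S>0]\to0$, and we must prove that $\mathrm ES\to0$. We use the second moment method.

For $i<j$ in $J$, put $l=j-i$ and $D=f(j)-f(i)$. Concavity on $[0,\mu]$ gives
$$|D|\le lf(i)/i,\qquad f(i)/2\le f(j)\le jf(i)/i. \tag{16}$$
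Hence $|D|^3/l^2\le C$. This follows from the first inequality when $l\le i$, and from $|D|\le f(j)$ when $l>i$. By (7), $\mathrm{Po}(l+D;l)\le Cl^{-1/2}e^{-D^2/(2l)}$. With $r=\{\min(i,j)/\max(i,j)\}^{1/2}$, we obtain
$$\mathrm E\,\xi_i\xi_j\le\frac{Cy_iy_j}{ij\sqrt{1-r^2}}\,e^{-Q/2},\qquad Q=\frac{y_i^2-2ry_iy_j+y_j^2}{1-r^2}.$$

This bound is symmetric, so relabel each pair to have $y_i\le y_j$. Then
$$Q\ge y_i^2+y_j^2-2ry_j^2\qquad\text{and}\qquad Q\ge y_i^2+y_j^2(1-r)/2.$$
There are three cases.

- If $r\le1/2$ and $ry_j^2\le1$, then $\mathrm E\,\xi_i\xi_j\le Ch_ih_j$.
- If $r\le1/2$ and $ry_j^2>1$, then $\mathrm E\,\xi_i\xi_j\le Ch_iy_je^{-y_j^2/8}/j\le Ch_ir/j$. The sum over $j$ is at most $Ch_i$.
- If $r>1/2$, then $j\asymp i$, and $y_j\asymp y_i$ by (16). With $l=|i-j|$, the bound is $Ch_iy_i(il)^{-1/2}e^{-cy_i^2l/i}$. The sum over $l$ is at most $Ch_i$.

Also $\xi_j\le1$. Therefore $\mathrm ES^2\le C\{\mathrm ES+(\mathrm ES)^2\}$, and the Cauchy–Schwarz inequality gives $\Pr[S>0]\ge c\min(1,\mathrm ES)$. Thus $\mathrm ES\to0$, which proves Theorem 2. ∎

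## Appendix C: Details of Section 3

In this appendix $n$ is large, and constants may depend on $I$ and $\alpha$. In Sections C.1 and C.2 they do not depend on $\theta$.

### C.1 Properties of the family

Write $\psi_I(p)=G(-\log p)$ and $\Psi_I(p)=pP(-\log p)$. Then
$$P(x)=\int_0^\infty G(x+t)e^{-t}\,dt,\qquad P-P'=G,\qquad P(0)=1.$$
Both polynomials are nonnegative and nondecreasing on $[0,\infty)$. For $0<x\le n$,
$$\lambda_x=\alpha P(L-\log x),\qquad \Lambda'(x)=\alpha G(L-\log x).$$

We repeatedly use the equivalence of all norms on polynomials of degree at most $I$. For example, it gives
$$1-\Psi_I(\alpha)=\int_0^{\log(1/\alpha)}G(x)e^{-x}\,dx\ge\tau\int_0^\infty G(x)e^{-x}\,dx=\tau$$
for some $\tau>0$. Thus (2) holds uniformly on $\Theta$.

*The slope near zero.* Put $\epsilon=P'(L)/P(L)$. Let $\kappa=\lfloor(I+1)^2/4\rfloor$ for $\Theta$, and $\kappa=I$ for $\Theta_+$. We claim that
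$$\epsilon\le\kappa(1-\alpha/\lambda_1)/L. \tag{17}$$
This says that $Q'(1)\le\kappa Q(1)$ for $Q(x)=P(Lx)-1$. On $\Theta_+$ the coefficients are nonnegative, so the claim is immediate. Equality holds for $Q=x^I$.

On $\Theta$ the claim is a classical inequality associated with Lukács and Bernstein (see Szegő, 1975, Chapter VII), and we recall the argument. Being nonnegative on $[0,\infty)$, the polynomial $Q'$ is a sum of terms $U^2$ and $xU^2$ of degree at most $I-1$. The orthonormal polynomials of degree $j$ on $[0,1]$, for the weights $1$ and $x$, have squared values $2j+1$ and $2j+2$ at 1. For $U$ of degree at most $r$, the Cauchy–Schwarz inequality gives
$$U(1)^2\le(r+1)^2\int_0^1U^2\,dx,\qquad U(1)^2\le(r+1)(r+2)\int_0^1xU^2\,dx.$$
Both bounds are attained, and the largest admissible constant is $\lfloor(I+1)^2/4\rfloor$. In particular, $Q'(1)=\kappa Q(1)$ for some nonzero $Q$ of degree at most $I$ that vanishes at 0 and is nondecreasing on $[0,\infty)$.

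*The values of $\lambda_x$.* Norm equivalence gives $|P''|\le CP(L)/L^2$ on $[0,L]$. Hence
$$\lambda_x=\lambda_1\{1-\epsilon\log x+O(L^{-2}\log^2x)\},\qquad 1\le x\le n. \tag{18}$$
It also shows that $\int_0^LP'$ is at most $CL^I$ times the integral of $P'$ over any subinterval of length $\log2$. When $\lambda_1>1$, we have $\alpha\int_0^LP'\ge1-\alpha$. Therefore
$$\lambda_x-1\ge\lambda_x-\lambda_{2x}\ge cL^{-I},\qquad 1\le x\le\mu/2. \tag{19}$$

*Linearity near $\mu$.* With $x_*=L-\log\mu$, we have
$$\delta=\alpha P'(x_*)=\alpha\int_0^\infty G'(x_*+t)e^{-t}\,dt.$$
Norm equivalence gives $\alpha|G'(x_*+t)|\le C\delta$ for $|t|\le1$. Thus $|\Lambda''(x)|\le C\delta/\mu$ for $|x-\mu|\le\tau\mu/2$. In this range, Taylor's formula gives
$$|z+f(\mu+\sigma_*z)/\sqrt v|\le Cz^2\sigma_*/\mu.$$
Outside this range, $e^{-|z|}\le C\sigma_*/\mu$. This proves the first of the following bounds, and concavity of $f$ gives the second:
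$$\omega(\sigma_*)\le\frac C{\delta\sqrt\mu},\qquad \delta\ge\lambda_{\mu/2}-1. \tag{20}$$

### C.2 The upper bound in Theorem 3

Take $\eta$ and $m$ from (6), and put $K=L^{4I+4}$. By (18),
$$\eta>\ell^2/L\quad\text{implies}\quad|\lambda_x-1|\ge\eta/2\ \text{ for }1\le x\le2K. \tag{21}$$

*The term $A_m$.* Its second sum is $o(1/L)$ by (7). For this, use $m\ge L^2\ell^6$ if $\eta=\ell^2/L$, and use (21) otherwise. By (8), its first sum is at most
$$\log(\lambda_1/\lambda_m)+\sum_{k\le m}\int_{\lambda_m}^{\lambda_k}k(u-1)_+\,b_u(k)\,\frac{du}u.$$

Split the last sum at $m_0=(\eta\ell)^{-2}$. For $k>m_0$ we have $m/k\le2\ell^{12}$, so these terms total $O(\log\ell/L)$ by (8) and (18). Terms with $k\le m_0$ exist only when $\eta\le1/\ell$, and then $u-1\le\eta$. By (7), they total at most
$$C\eta\sqrt{m_0}\,\log(\lambda_1/\lambda_m)=O(1/L).$$
Using (18) once more gives
$$A_m\le2\epsilon\log(1/\eta)+O(\log\ell/L).$$

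*The minimum in Theorem 1.* We show that this is $O(1/L)$. If $\lambda_m\le1+1/L$, then $\rho=O(1/L)$ and there is nothing more to prove. Otherwise $\mu>m$, and we claim that
$$\lambda_x-1\ge c\eta/\ell^3,\qquad 1\le x\le\min(K,\mu/2). \tag{22}$$

If $\eta>\ell^2/L$, this follows from (21). If $\eta=\ell^2/L$, it is clear for $x\le m$. For $x>m$, use (18) to interpolate linearly in $\log x$ between $m$ and $2x$. Since $\lambda_{2x}\ge1$,
$$\lambda_x-1\ge\frac{\log2}{\log(2x/m)}(\lambda_m-1)-O(\ell^2/L^2)\ge\frac c{L\ell}.$$
This proves (22).

By (7), the $k$th term of $R_m$ is at most
$$C\exp\{-ck\min(1,(\lambda_k-1)^2)\}. \tag{23}$$
For $m<k\le K$, this is at most $Ce^{-c\ell^4}$ by (22). For $k>K$, it is at most $Ce^{-c\sqrt k}$ by (19). Thus $R_m=o(1/L)$.

If $\mu>K$, then (19) and (20) give $\omega(\sigma_*)+\mu^{-1/2}=o(1/L)$. If $\mu\le K$, then (21) forces $\eta=\ell^2/L$, so $\mu\ge L^2\ell^6$. In that case (18) gives $\rho=O(\ell/L)$, while (20) and (22) give $\omega(\sigma_*)=O(\ell^{-2})$. In both cases, $\rho\,\omega(\sigma_*)+\mu^{-1/2}=o(1/L)$.

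Theorem 1 now gives, uniformly on $\Theta$,
$$d\big(T,M(\lambda_m,\mu,\sigma_*)\big)\le2\epsilon\log(1/\eta)+O(\log\ell/L). \tag{24}$$
If $\eta\ge1/\ell$, the right side is $O(\log\ell/L)$. Otherwise $\lambda_1=1+O(1/\ell)$, and (17) bounds the right side by $\{2\kappa(1-\alpha)+o(1)\}\ell/L$.

### C.3 The lower bound in Theorem 3

**Lemma 4.** *Suppose that, along a sequence in $\Theta$, we have $\lambda_1=1+O(1/L)$ and $\epsilon\asymp1/L$. Then $\Delta_n\ge(2-o(1))\epsilon\ell$.*

*Proof.* We show that the law of $T$ exceeds $b_1$ by a mass spread evenly on the logarithmic scale, and that no mixture (5) can absorb this mass.

*Step 1: an identity for the excess.* Put $e_k=(kr_k-1)b_{\lambda_k}(k)$, which is nonnegative by Lemma 1. For $0\le h<1$, a Poisson process with mean function $(1-h)\Lambda$ has finitely many points, so it has a first failure. Its conditional probabilities $r_k$ do not depend on $h$. Therefore
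$$\sum_kkr_k\,b_{(1-h)\lambda_k}(k)=1=\sum_kb_{1-h}(k).$$
Taking $h=0$ shows that $\sum e_k\le1$. In general,
$$\sum_ke_k\pi_k=\sum_k\{b_{1-h}(k)-b_{(1-h)\lambda_k}(k)\},\qquad \pi_k=(1-h)^{k-1}e^{hk\lambda_k}. \tag{25}$$

*Step 2: the location of the excess.* Put $\gamma_k=1-\lambda_k$. Then $\gamma_k\ge-C/L$ for all $k$, and (18) gives $\gamma_k=\epsilon\log k+O(1/L)$ for $k\le L^2$.

Take $h=L^{-t/2}$ with $0<t<2$ fixed. By (7), the terms on the right of (25) with $k>\ell^2/h^2$ total $o(1/L)$. For the other terms,
$$1-\frac{b_{(1-h)\lambda_k}(k)}{b_{1-h}(k)}=1-(1-\gamma_k)^{k-1}e^{(1-h)k\gamma_k}=hk\gamma_k+O(|\gamma_k|+\ell^2k\gamma_k^2).$$
The remainders, weighted by $b_{1-h}(k)$, total $O(1/L)$.

The Borel distribution $b_{1-h}$ has mean $1/h$, so $\sum hk\,b_{1-h}(k)=1$. Also, (7) gives $\sum hk\,b_{1-h}(k)|\log(kh^2)|\le C$. Hence both sides of (25) equal $t\epsilon\ell+O(1/L)$.

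For fixed $t'<t$, we have $\pi_k\to1$ uniformly over $k\le L^{t'}$. Moreover, $\pi_k\le(1-h)^{-1}e^{-kh^2/4}$ for all $k$. Since $e_k\ge0$ and $\sum e_k\le1$, it follows for $t'<t<t''$ that
$$(1-o(1))\sum_{k\le L^{t'}}e_k\le t\epsilon\ell+O(1/L)\le(1+o(1))\sum_{k\le L^{t''}}e_k+o(1/L).$$
Varying $t$ gives
$$\sum_{k\le L^t}e_k=(t+o(1))\,\epsilon\ell. \tag{26}$$
By monotonicity, this is uniform for $t$ in compact subsets of $(0,2)$.

For fixed $t<2$ and $k\le L^t$, we have $b_{\lambda_k}(k)=b_1(k)\{1+O(|\gamma_k|+k\gamma_k^2)\}$. Together with (7) and (9), this gives
$$\sum_{k\le L^t}\big|\Pr[T=k]-b_1(k)-e_k\big|=O(1/L). \tag{27}$$

*Step 3: the Borel part of a competitor.* Take any sequence of mixtures (5), and put $u=1-w$ and $g=g_{a,s}$. We may assume that $d(T,q)=O(\ell/L)$. Comparing the masses at $k=1$ gives
$$we^{1-\nu}+e\,u\,g(1)=1+O(\ell/L). \tag{28}$$

Fix $0<\xi<1/10$ and put $x=\max(|a|,s)$. Let $J$ be the set of integers in $(L^{2\xi},L^{2-2\xi}]$ that lie outside $[xL^{-3\xi},xL^{3\xi}]$.

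The ratio $b_\nu(k)/b_1(k)=\nu^{k-1}e^{k(1-\nu)}$ is nonincreasing in $k$, and $b_1(J)=O(L^{-\xi})$. Thus (28) gives
$$w\,b_\nu(J)\le b_1(J)+o(1/L). \tag{29}$$

*Step 4: the normal part of a competitor.* We claim that $u\,g(J)=o(1/L)$. The part of $J$ above $xL^{3\xi}$ lies far in the normal tail and has mass $o(1/L)$. The part below $xL^{-3\xi}$ is empty unless $x>L^{5\xi}$, which we now assume.

We have $g(k)\le C/x$ for $1\le k\le x/4$, so this lower part contributes at most $CuL^{-3\xi}$. Also, (28) and $e^{\nu-1}\ge\nu$ give $u\le2(1-\nu)+O(\ell/L)$. The claim therefore follows if $1-\nu\le L^{2\xi-1}$ for all large $n$.

Suppose this last inequality fails along a subsequence, and put $B=\lfloor L^{2-2\xi}/4\rfloor$. By (7), the mass of $b_\nu$ beyond $B$ is $o(1/L)$. Since $B^{-1/2}$ is of larger order than $\ell/L$, relations (26) and (27) force
$$u\,g\big((iB,(i+1)B]\big)\sim\sqrt{2/(\pi B)}\;c_i,\qquad c_i=i^{-1/2}-(i+1)^{-1/2},$$
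for $i=1,2,3$. Normal probabilities of consecutive intervals of equal length are log-concave. But $c_2^2<0.017<0.022<c_1c_3$. This contradiction proves the claim.

Combining the claim with (26), (27) and (29) gives
$$d(T,q)\ge\Pr[T\in J]-q(J)\ge\sum_{k\in J}e_k-O(1/L)\ge(2-10\xi-o(1))\,\epsilon\ell.$$
Letting $\xi\to0$ proves the lemma. ∎

To finish the proof of Theorem 3, take the extremal polynomial $Q$ from Section C.1, scaled so that $Q(1)=1$. Put
$$G(x)=\theta_0+(1/\alpha-1)\,Q(x/L),$$
where $\theta_0=1-O(1/L)$ makes the density integrate to one. The parameter lies in $\Theta$, and it lies in $\Theta_+$ when $Q=x^I$. We have $\lambda_1=1+O(1/L)$ and $\epsilon L\to\kappa(1-\alpha)$. Lemma 4 then matches the upper bound of Section C.2. ∎

### C.4 Proof of the Corollary

Here the constants may also depend on the fixed $\beta$. The scaled distribution is a mixture of the original one and the uniform, so its parameter lies in $\Theta$. We have $\lambda_1=\lambda+O(1/L)$ and $\epsilon L\to I\beta_I/(1+\beta_I)$. For $\lambda=1$ this limit is $I(1-\alpha)$, and part 3 follows from (24) and Lemma 4.

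Let $\lambda\ne1$, and now take $m=\lceil\ell^2\rceil$. For $k\le m$,
$$\lambda_k=\lambda+O(\log(2k)/L),\qquad \Lambda(k)-\Lambda(k-1)\ge\Lambda'(k)=\lambda_k-O(1/L).$$
Lemma 1 gives $1\le kr_k\le1+O(k/L)$. By (9),
$$\Pr[T=k]=b_\lambda(k)\{1+O(k\log(2k)/L)\}.$$
Since $b_\lambda(k)$ decays geometrically,
$$\sum_{k\le m}|\Pr[T=k]-b_\lambda(k)|=O(1/L),\qquad \Pr[T>m]=\rho(\lambda)+O(1/L). \tag{30}$$
This proves part 1.

For $\lambda>1$, the equation $\alpha P(x_*)=1$ gives $x_*=t\log n+O(1)$. Hence $\mu\asymp n^{1-t}$ and
$$\delta=\alpha P'(x_*)\sim\frac{I(1-\alpha)}{t\log n},$$
which gives the stated form of $\sigma_*$. By (18), (19) and (23), $R_m=o(1/L)$. By (20), $\omega=\omega(\sigma_*)=o(1/L)$.

Let $T'$ be the first failure beyond $\mu/2$. Lemma 2 and (13) give $d(T',g_{\mu,\sigma_*})\le C\omega$. On the event $T>m$, we have $T=T'$ unless $T\le\mu/2$. By (11) and Lemma 3, uniformly over sets $J$ of integers,
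$$\Pr[T>m,\ T\in J]=\Pr[T>m]\,g_{\mu,\sigma_*}(J)+O(R_m+\omega+m/\sqrt\mu).$$
Together with (30), this proves part 2. ∎
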